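# On exact minimax predictive density estimation for Gamma models with unknown shape and scale

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study the prediction, under Kullback-Leibler loss, of $m$ future observations from a $\text{Ga}(\alpha,\beta)$ population given $n$ past ones, when both the shape $\alpha$ and the scale $\beta$ are unknown. For $n\ge 30$ and every $m\ge1$, we prove that the minimax risk equals
$$\log\frac{n+m}{n}+h(n-1)-h(n+m-1),\qquad h(t)=\log\Gamma(t)+t-t\psi(t),$$
where $\psi$ is the digamma function, and that the Bayes predictive density for the prior $1/(\alpha\beta)$ attains it. The same holds for $2\le n\le 29$ once $m$ is large enough, so only finitely many pairs $(n,m)$ remain undecided. For large $n$ and fixed $m$, the minimax risk is $3/2$ times the usual first order risk of a two-parameter model. In the same range of $(n,m)$, a one-sided constraint on the scale, the mean, the variance or a quantile leaves it unchanged. For all sufficiently large $n$, the reference prior is also exactly minimax, while the Jeffreys prior is not. The main result extends to several samples with a common shape and at least 29 residual degrees of freedom.

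AMS 2020 subject classifications: 62C20, 62C10, 62F15, 62F30

Keywords and phrases: Bayes predictive density; Gamma; Kullback-Leibler loss; Lévy measure; Minimax; Reference prior; Restricted parameter space; Unknown shape.

## 1 Introduction

A minimax predictive density gives a guarantee that holds at every parameter value, and its maximum risk is the benchmark for other procedures. For Gamma models with known shape, L'Moudden, Marchand, Kortbi and Strawderman (2017) computed this benchmark, with and without a one-sided constraint on the scale. When Gamma distributions are fitted to lifetimes, rainfall or claim sizes, however, the shape usually has to be estimated too. Changes of scale then no longer act transitively on the parameter space, and invariance does not identify a minimax procedure.

This paper deals with that problem. Let
$$X_1,\dots,X_N\,|\,\alpha,\beta\ \sim\ \text{Ga}(\alpha,\beta)\ \text{ independently},\qquad N=n+m, \tag{1}$$
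with density $x^{\alpha-1}e^{-x/\beta}/\{\Gamma(\alpha)\beta^\alpha\}$. We observe $X=(X_1,\dots,X_n)$ and estimate the density $q(\cdot|\alpha,\beta)$ of $Y=(X_{n+1},\dots,X_N)$ by $\hat q(\cdot\,;X)$, with risk
$$R_{KL}(\alpha,\beta,\hat q)=E\log\frac{q(Y|\alpha,\beta)}{\hat q(Y;X)}. \tag{2}$$
The function $h(t)=\log\Gamma(t)+t-t\psi(t)$ is the entropy of the logarithm of a $\text{Ga}(t,1)$ variable. For $n\ge2$, set
$$r_{n,m}=\log(N/n)+h(n-1)-h(N-1). \tag{3}$$
Our results are as follows.

- **(A)** For $n\ge30$ and all $m\ge 1$, the minimax risk is $r_{n,m}$, and the Bayes predictive density $\hat q_{\pi_0}$ for $\pi_0(\alpha,\beta)=1/(\alpha\beta)$ is minimax (Theorem 4.1). This also holds for $2\le n\le29$ and large $m$.

- **(B)** For the same $(n,m)$, both conclusions persist under a one-sided constraint on the scale, the mean, the variance or a quantile, with or without an upper bound on the shape (Theorem 4.1 and Example 4.1).

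- **(C)** Within a class of smooth priors $w(\alpha)/(\alpha\beta)$, we give a necessary and sufficient condition for exact minimaxity, valid once $n$ exceeds a threshold depending on $w$ (Theorem 5.1). The reference prior satisfies it and the Jeffreys prior does not.

- **(D)** We obtain the minimax risk and a minimax procedure for samples of sizes $n_1,\dots,n_p$ with separate scales and a common unknown shape, provided that $\sum_i(n_i-1)\ge29$ (Theorem 5.2).

The value $r_{n,m}$ comes from the boundary $\alpha\to0$, where the rescaled logarithms of the observations approach a non-regular exponential location-scale model. The main task is to prove that the risk of $\hat q_{\pi_0}$, for which we have no closed form, never exceeds this limit. Section 2 expresses that risk through a functional of a Lévy density, and Section 3 bounds the increments of the functional.

Exact minimax results for predictive densities were obtained by Liang and Barron (2004) for location, scale and location-scale families, and by Kubokawa et al. (2013) for such families under parametric constraints. Both rely on a transitive group. For Gamma models with known shapes, Komaki (2026) proved admissibility of the best equivariant predictive density. Li and Komaki (2026) showed that, with several scales, it is admissible exactly in dimensions one and two. Outside group models, sharp results have typically been asymptotic, as in Braess and Sauer (2004) for the multinomial model and Mukherjee and Johnstone (2015) for sparse normal means. We know of no earlier determination of the minimax risk for (1) and (2). Priors for this model are discussed by Miller (1980), Sun and Ye (1996), and Berger, Bernardo and Sun (2015).

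## 2 Bayes predictive densities and their risk

For $s>0$ and $n\ge1$, let
$$\varphi(s)=\frac1{1-e^{-s}}-\frac1s,\qquad k_n(s)=n\varphi(s)-\varphi(s/n),$$
extended by continuity to $s=0$. Binet's formula $\log t-\psi(t)=\int_0^\infty\varphi(s)e^{-ts}ds$ gives
$$\eta(t):=t\{\log t-\psi(t)\}=\int_0^\infty\varphi(s/t)e^{-s}ds,\qquad g(t):=-th'(t)=\int_0^\infty s\,\varphi(s/t)e^{-s}ds .$$
We also write $d(t)=h(t)-h(t+1)=\psi(t+1)-\log t=\{1-\eta(t)\}/t$.

**Lemma 2.1.**

**(a)** *The function $k_n$ is concave and nondecreasing, with $k_n(0)=(n-1)/2$ and $k_n(\infty)=n-1$. The function $\varphi$ is concave and increases from $1/2$ to $1$.*

**(b)** *We have $0\le k_{n+1}(s)-k_n(s)\le\min\big\{1,\ \varphi(s)+\frac{s}{12n(n+1)}\big\}$.*

**(c)** *Both $\eta$ and $g$ decrease from $1$ to $1/2$, with $\eta(t)\le\frac12+\frac1{12t}$ and $g(t)\le\frac12+\frac1{6t}$. Moreover, $\{1-g(t)\}/t$ is decreasing and $-\frac1{2t^2}\le d'(t)\le0$.*

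**Proof.** **(a)** Summing a geometric series and pairing the terms $i$ and $n-i$,
$$k_n(s)=\sum_{i=1}^{n-1}\frac{1-e^{-is/n}}{1-e^{-s}}=\frac{n-1}2+\sum_{i=1}^{n-1}\Big(\coth\frac{is}{2n}+\coth\frac{(n-i)s}{2n}\Big)^{-1}.$$
Both $\tanh$ and $(x,y)\mapsto(1/x+1/y)^{-1}$ are concave and increasing for positive arguments. This gives the claim for $k_n$, and hence for $\varphi=\lim k_n/n$.

**(b)** The difference equals $\varphi(s)+\varphi(s/n)-\varphi(s/(n+1))$, and $0\le\varphi'\le\varphi'(0)=1/12$. With $f(x)=1/(e^x-1)$, it also equals $1+f(s)+f(s/n)-f(s/(n+1))$. Since $xf(x)$ decreases, $f(s)+f(s/n)\le(\frac1{n+1}+\frac n{n+1})f(s/(n+1))$.

**(c)** Use (a), the bound $\varphi(s)\le\frac12+\frac s{12}$, and the identities $\{1-g(t)\}/t=\int_0^\infty\{1-\frac stf(\frac st)\}e^{-s}ds$ and $d'(t)=-\{1-g(t)\}/t^2$. □

**Definition 2.1.** *For a bounded measurable $k\ge0$ on $(0,\infty)$, let*
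$$L_k(a)=\exp\int_0^\infty(e^{-as}-e^{-s})\,k(s)\,\frac{ds}s,\qquad a>0 .$$
*Let $T_k$ be the infinitely divisible variable with $Ee^{-uT_k}=L_k(1+u)$, whose Lévy density is $k(s)e^{-s}/s$. When $\inf k>0$, set*
$$M_k(t)=\int_0^\infty\frac{e^{-at}}{L_k(a)}\frac{da}a,\qquad \rho_k(t)=-\frac{M_k'(t)}{M_k(t)},\qquad \sigma(k)=-E\{T_k+\log M_k(T_k)\}.$$

If $0<c_1\le k\le c_2$, then $1/L_k(a)$ lies between $a^{c_1}$ and $a^{c_2}$, so that $|\log M_k(t)|\le C(1+|\log t|)$. Also, $T_k$ lies stochastically between $\text{Ga}(c_1,1)$ and $\text{Ga}(c_2,1)$. Thus $\sigma(k)$ is finite. We write $\sigma_n(\alpha)=\sigma(k_n(\cdot/\alpha))$.

**Theorem 2.1.** *Let $n\ge2$, $W_n=n\log\bar X_n-\sum_{i\le n}\log X_i$ and $\Lambda_n(a)=n^{na}\Gamma(a)^n/\Gamma(na)$. Then:*

**(a)** *$\hat q_{\pi_0}(Y;X)=p_N/p_n$, where $p_n=\big(\prod_{i\le n}X_i\big)^{-1}\int_0^\infty\frac{e^{-aW_n}}{\Lambda_n(a)}\frac{da}a$ is almost surely finite;*

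**(b)** $R_{KL}(\alpha,\beta,\hat q_{\pi_0})=h(n\alpha)-h(N\alpha)+\sigma_N(\alpha)-\sigma_n(\alpha)$.

**Proof.** Integrating the likelihood against $\pi_0$ gives $p_n$. By Binet's formula, $-(\log\Lambda_n)'(a)=\int_0^\infty k_n(s)e^{-as}ds$. Hence $\Lambda_n(\alpha a)/\Lambda_n(\alpha)=L_k(a)$ for $k=k_n(\cdot/\alpha)$, and $p_n$ is finite when $W_n>0$. This proves (a).

The Dirichlet integral gives $Ee^{-uW_n}=\Lambda_n(\alpha+u)/\Lambda_n(\alpha)$, so $\alpha W_n$ is distributed as $T_k$. With $G=\sum_{i\le n}X_i/\beta\sim\text{Ga}(n\alpha,1)$, the logarithm of the ratio of the likelihood to $p_n$ is
$$\log\frac{G^{n\alpha}e^{-G}}{\Gamma(n\alpha)}-\alpha W_n-\log M_k(\alpha W_n).$$
Its expectation is $-h(n\alpha)+\sigma_n(\alpha)$. Subtracting this from the same expression for $N$ gives (b). □

The law of $W_n$ goes back to Glaser (1976). The term $h(n\alpha)-h(N\alpha)$ is the known-shape minimax risk in Corollary 3.1 of L'Moudden et al. (2017). For one future observation and a sample of size $l$, it falls short of its limit as $\alpha\to0$ by
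$$\delta_l(\alpha):=\int_l^{l+1}\frac{1-g(x\alpha)}x\,dx\ \ge\ \frac{1-g(l\alpha)}{l+1/2}. \tag{4}$$
Part (b) can therefore be written as
$$R_{KL}(\alpha,\beta,\hat q_{\pi_0})-r_{n,m}=\sum_{l=n}^{N-1}\{\sigma_{l+1}(\alpha)-\sigma_l(\alpha)-d(l-1)-\delta_l(\alpha)\}. \tag{5}$$

From here on, $\ell(x)=x-1-\log x$, and $Z$ is a standard exponential variable independent of all others.

**Lemma 2.2.** *Let $k$ and $j\ge0$ be bounded, with $\inf k>0$. Then* **(a)** *$\sigma(c)=-h(c)$ for constants $c>0$;* **(b)** *$\sigma(k+j)\ge\sigma(k)$;* **(c)** *$\sigma(k+1)-\sigma(k)=E\,\ell(\rho_k(T_k+Z))$.*

**Proof.** **(a)** Here $T_c\sim\text{Ga}(c,1)$ and $M_c(t)=\Gamma(c)t^{-c}$.

**(b)** Write $T_{k+j}=T_k+T_j$ with independent summands. Since $Ee^{(1-a)T_j}=L_j(a)$, we have $E\{e^{T_j}M_{k+j}(t+T_j)\}=M_k(t)$. Now apply Jensen's inequality.

**(c)** We have $M_{k+1}=\rho_kM_k$ and $T_{k+1}=T_k+Z$. The difference is thus
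$$-1-E\log\rho_k(T_k+Z)+E\int_0^Z\rho_k(T_k+u)\,du,$$
and the last term equals $E\rho_k(T_k+Z)$. □

## 3 Bounds for the risk due to the unknown shape

Let $\mathcal K_K$ be the class of smooth, concave, nondecreasing functions $k:[0,\infty)\to[K,2K]$ with $k(0)=K$. By Lemma 2.1, $k_n(\cdot/\alpha)\in\mathcal K_{(n-1)/2}$ for every $\alpha$. Throughout this section, $k\in\mathcal K_K$ with $K\ge29/2$, and we drop the subscript $k$. Define
$$A(a)=-\frac{aL'(a)}{L(a)}=\int_0^\infty k(s/a)e^{-s}ds=K+\int_0^\infty k'(s)e^{-as}ds,$$
$$A=A(1)=ET,\qquad B=-A'(1)=\int_0^\infty sk'(s)e^{-s}ds,\qquad Q=\frac B{(A+1)^2}.$$
The function $A(a)$ is nonincreasing and convex in $a$, and concave in $1/a$. The last property gives
$$A(a)\le A+B(1/a-1)\ \text{ for }a>0,\qquad A(a)\ge K+(A-K)/a\ \text{ for }a\ge1. \tag{6}$$

### 3.1 Comparison with a Gamma model

For constant $k$, we have $B=0$, $\rho(t)=A/t$ and $T\sim\text{Ga}(A,1)$. The next two lemmas control the departure from this case.

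**Lemma 3.1.**

**(a)** $0\le B\le\min\{A-K,\ 2K-A,\ 0.3K\}$.

**(b)** *There is a unique $\tau$ with $\rho(\tau)=1$, and $\rho(t)$ lies between $1$ and $\tau/t$ for all $t>0$.*

**(c)** *We have $\tau\le2K$ and $0\le\tau-A\le B/(A-1)\le1/4$. Consequently, $\frac{(\tau-A)^2}{2(A-1)^2}\le0.02\,Q$.*

**Proof.** **(a)** Concavity gives $sk'(s)\le k(s)-K$, and $A+B=\int_0^\infty sk(s)e^{-s}ds\le2K$. Next, $(k-K)/K$ is a mixture, of total mass at most one, of the functions $\min(s/x,1)$, $x>0$. Hence $B/K\le\max_x\{1-(1+x)e^{-x}\}/x$. The maximizer solves $e^x=1+x+x^2$ and exceeds $1.78$, so the maximum is $x/(1+x+x^2)<0.3$.

**(b)** Let $E_t$ denote expectation when $a$ has density proportional to $e^{-at}/\{aL(a)\}$. Then $\rho(t)=E_ta$ is strictly decreasing. Integrating the derivatives of $e^{-at}/L(a)$ and $e^{-at}/\{aL(a)\}$ over $a>0$ gives
$$t\rho(t)=E_tA(a),\qquad t=E_t\frac{A(a)-1}a. \tag{7}$$
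The law of $a$ decreases stochastically in $t$. So $t\rho(t)$ is nondecreasing, with values in $[K,2K]$. This proves (b), and also $\tau\le2K$.

**(c)** By (7) and Jensen's inequality, $\tau=E_\tau A(a)\ge A$. Since $A(a)$ and $1/a$ are both nonincreasing, the second identity in (7) gives $\tau\ge(\tau-1)E_\tau(1/a)$. Then (6) yields $\tau\le A+B/(\tau-1)$. By (a), $B\le3A/13$, so $B/(A-1)\le1/4$ because $A\ge29/2$. The last claim follows from $(A+1)^2/\{8(A-1)^3\}\le0.02$. □

**Lemma 3.2.** *The function $P(u)=Ee^{-uT}-(1+u)^{-A}$ is nonnegative for $u\geq 0$. For $c\in\{\frac12,1\}$,*
$$\int_0^\infty P(u)\,\frac{\tau u-1}{u(1+u)^c}\,du\le0.88\,Q,\qquad \tau\int_0^\infty\frac{P(u)}{1+u}\,du\le1.5\,Q .$$

**Proof.** We have $P(u)=L(1+u)(1-e^{-D(u)})$, where $D(u)=\int_0^u\frac{A-A(1+v)}{1+v}dv$ is nonnegative and nondecreasing. If $B=0$ then $P=0$, so assume $B>0$. With $\theta=(A+1)/(K+1)$, write
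$$\frac{P(u)}{\sqrt{1+u}}=\frac{Bu^2\,\zeta(u)}{2(1+\theta u)^{K+1}},$$
where
$$\zeta(u)=\frac{1-e^{-D(u)}}{D(u)}\cdot\frac{D(u)}{B\,\ell(1+u)}\cdot\frac{2\sqrt{1+u}\;\ell(1+u)}{u^2}\cdot\frac{L(1+u)(1+\theta u)^{K+1}}{1+u}.$$
Each of the four factors tends to one as $u\to0$, and each is nonincreasing.

- For the first, this holds because $D$ is nondecreasing.
- For the second, the ratio of derivatives is $\{A-A(1+u)\}/(Bu)$, which is nonincreasing by convexity.
- For the third, differentiation reduces the claim to $\ell(1+u)\ge2u^2/(4+3u)$. This follows from Jensen's inequality, as $\ell(1+u)=\frac{u^2}2\int_0^1\frac{2x\,dx}{1+ux}\ge\frac{u^2}{2(1+2u/3)}$.
- For the fourth, the logarithmic derivative is nonpositive because, by (6),
$$\frac{A(1+u)+1}{1+u}\ge(K+1)\frac{\theta+u}{(1+u)^2}\ge\frac{(K+1)\theta}{1+\theta u}.$$

Thus $\zeta(u)(1+u)^{1/2-c}$ is nonincreasing, with values in $[0,1]$. Since $\tau u-1$ changes sign once, from negative to positive, replacing this function by its value at $1/\tau$ can only increase the first integral. That integral is therefore at most the positive quantity
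$$\frac B2\int_0^\infty\frac{\tau u^2-u}{(1+\theta u)^{K+1}}\,du=Q\,\frac{(K+1)^2}{K(K-1)}\left\{\frac{\tau(K+1)}{(A+1)(K-2)}-\frac12\right\}.$$
The second quantity in the lemma is at most the same expression without the term $-\frac12$. By Lemma 3.1(c), $\tau/(A+1)\le\tau/(\tau+\frac34)\le K/(K+\frac38)$. For $K\ge29/2$,
$$\frac{(K+1)^2}{K(K-1)}\le1.23,\qquad \frac{K+1}{K+3/8}\cdot\frac K{K-2}\le1.21,$$
and both bounds follow. □

### 3.2 Two bounds for one further observation

The first bound below becomes exact as $\alpha\to0$ and will serve for small shapes. The second serves for all other shapes. Its proof starts from an infinitesimal prediction identity of the kind used by Komaki (2026) for Gamma processes. See also Jiao, Venkat and Weissman (2017) for related identities.

**Theorem 3.1.** *Let $k\in\mathcal K_K$ with $K\ge29/2$, and let $0\le j\le1$.*

**(a)** *We have $\sigma(k+j)-\sigma(k)\le d(A)+0.9\,Q$.*

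**(b)** *Suppose also that $k+j\in\mathcal K_{K+1/2}$ and $j(s)\le b_0+b_1s$, where $b_0\ge\frac12$, $b_1\ge0$ and $b=b_0+2b_1\le0.91$. Let $A_v,Q_v$ correspond to $k+vj\in\mathcal K_{K+v/2}$. Then*
$$\sigma(k+j)-\sigma(k)\le\int_0^1\Big\{b\Big(\frac1{2A_v}+0.9\,Q_v\Big)+\frac1{2A_v^2}\Big\}dv .$$

**Proof.** **(a)** By Lemmas 2.2 and 3.1(b), the left side is at most $E\,\ell(\tau/(T+Z))$. The identities $1/x=\int_0^\infty e^{-ux}du$ and $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$ let us compare this with its value for $T\sim\text{Ga}(A,1)$:
$$E\,\ell\Big(\frac\tau{T+Z}\Big)=d(A)+\ell(\tau/A)+\int_0^\infty P(u)\frac{\tau u-1}{u(1+u)}\,du .$$
Since $\ell(\tau/A)\le(\tau-A)^2/(2A^2)$, Lemmas 3.1(c) and 3.2 give the result.

**(b)** We proceed in three steps.

**(i)** *An integral formula.* Realize $T_{k+vj}$ as $T_k+U_v$, where $U$ is an independent pure jump subordinator with Lévy density $j(s)e^{-s}/s$. The function $F(v,t)=t+\log M_{k+vj}(t)$ satisfies
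$$\partial_vF(v,t)=-\int_0^\infty\Big\{\frac{M_{k+vj}(t+s)}{M_{k+vj}(t)}-e^{-s}\Big\}j(s)\frac{ds}s .$$
By (7), $|\partial_tF|\le C(1+1/t)$ and $|\partial_vF|\le E_t|\log a|\le C(t+1/t)$, uniformly in $v$. Since $E(T_{k+j}+1/T_k)<\infty$, we may take expectations in the change of variables formula for $F(v,T_k+U_v)$ and compensate the jumps. This gives
$$\sigma(k+j)-\sigma(k)=\int_0^1\Delta_v\,dv,\qquad \Delta_v=E\int_0^\infty\ell(e^{-H(s)})\,e^{-s}j(s)\frac{ds}s,$$
where $H(s)=\int_0^s\{\rho(T+u)-1\}du$, and $\rho,T$ now refer to $k+vj$. We fix $v$ and suppress it.

**(ii)** *Replacing $\rho(t)$ by $\tau/t$.* Let $H_+(s)$ and $H_-(s)$ be the integrals over $u\in[0,s]$ of the positive and negative parts of $\tau/(T+u)-1$. Put $H_0=H_+-H_-$. Lemma 3.1(b) gives $-H_-\le H\le H_+$, whence
$$\ell(e^{-H})\le\ell(e^{-H_+})+\ell(e^{H_-})=\ell(e^{-H_0})+(1-e^{-H_+})(e^{H_-}-1).$$
The last product vanishes unless $x=\tau-T$ and $y=s-x$ are both positive. In that case, multiplied by $e^{-s}$, it equals
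$$\{e^{-x}-(1-x/\tau)^\tau\}\,\{(1+y/\tau)^{-\tau}-e^{-y}\}.$$
The first factor equals $xe^{-x}/\tau$ at its critical points and at both ends of $[0,\tau]$, so it is at most $1/(e\tau)$. The integral of the second against $dy/y$ is $\log\tau-\psi(\tau)$. Since $j(s)/s\le1/y$, the product contributes at most $\eta(\tau)/(e\tau^2)\le0.19/A^2$ to $\Delta$. Hence
$$\Delta\le b_0I_0+b_1I_1+\frac{0.19}{A^2},\qquad I_i=E\int_0^\infty s^{i-1}e^{-s}\ell(e^{-H_0(s)})\,ds . \tag{8}$$

**(iii)** *Evaluating $I_0$ and $I_1$.* We have
$$e^{-s}\ell(e^{-H_0(s)})=(1+s/T)^{-\tau}-(1+s)e^{-s}+\tau e^{-s}\log(1+s/T),$$
and $\log(1+s/T)=\int_0^\infty e^{-uT}(1-e^{-us})\,du/u$. Therefore
$$\begin{aligned}I_0&=E\log T-\psi(\tau)-1+\tau\int_0^\infty Ee^{-uT}\,\frac{\log(1+u)}u\,du\\&=\psi(A)-\psi(\tau)-1+\tau\psi'(A)+\int_0^\infty P(u)\frac{\tau\log(1+u)-1}u\,du .\end{aligned}$$
By Taylor's formula and $|\psi''(x)|\le(A-1)^{-2}$ for $x\ge A$, the terms before the last integral total at most $g(A)/A+0.02\,Q$. Since $\tau\log(1+u)-1\le(\tau u-1)/\sqrt{1+u}$, Lemma 3.2 gives
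$$I_0\le\frac1{2A}+\frac1{6A^2}+0.9\,Q .$$
In the same way,
$$I_1=\frac A{\tau-1}+\frac\tau A-2+\tau\int_0^\infty\frac{P(u)}{1+u}\,du\le\frac1{A-1}+1.5\,Q\le\frac1A+\frac{1.08}{A^2}+1.8\,Q,$$
because $A/(\tau-1)+\tau/A$ decreases in $\tau\in[A,A+1]$. The assumptions on $b_0,b_1$ imply $b_0/6+1.08\,b_1+0.19\le1/2$. Substitution in (8) completes the proof. □

## 4 Minimax predictive densities and minimax risk

### 4.1 A lower bound under parametric constraints

**Definition 4.1.** *A parameter space $\Theta\subset(0,\infty)^2$ is* wide *if, for some $\alpha_0,c>0$, it contains either $\{\alpha\le\alpha_0,\ \beta\ge e^{c/\alpha}\}$ or $\{\alpha\le\alpha_0,\ \beta\le e^{-c/\alpha}\}$.*

**Example 4.1.** The unrestricted space is wide. The scale, the mean, the standard deviation and each quantile have the form $\beta f(\alpha)$, with $\alpha\log f(\alpha)$ bounded as $\alpha\to0$. For the quantile of order $p$, the limit is $\log p$. A one-sided bound on any of these thus defines a wide space, which stays wide if the shape is also bounded above.

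The next lemma uses the exponential limit of the log-Gamma law (see, for instance, Liu, Martin and Syring, 2017).

**Lemma 4.1.** *If $\Theta$ is wide, $n\ge2$ and $m\ge1$, then $\sup_\Theta R_{KL}(\alpha,\beta,\hat q)\ge r_{n,m}$ for every $\hat q$. For $n=1$, the supremum is infinite.*

**Proof.** Let $\log\lambda$ and $\xi$ be independent and uniform on $[0,u]$ and $[c,c+u]$ respectively. In the second case of Definition 4.1, replace $\xi$ by $-\xi$. For small $\varepsilon$, setting $\alpha=\varepsilon\lambda$ and $\beta=e^{\xi/\varepsilon}$ defines a prior on $\Theta$. Given the parameters, $V_i=\varepsilon\log X_i$ has density
$$\frac\lambda{\Gamma(1+\varepsilon\lambda)}\exp\{\lambda(x-\xi)-e^{(x-\xi)/\varepsilon}\}\ \longrightarrow\ \lambda e^{\lambda(x-\xi)}\,\mathbb I_{(-\infty,\xi)}(x)\qquad(\varepsilon\to0).$$
The convergence is bounded and holds almost everywhere, so the marginal densities converge too. Apply Fatou's lemma to the Bayes risk, written with the nonnegative integrand $q\log(q/\hat q)-q+\hat q$. It shows that the minimax risk is at least the Bayes risk in the limit model. That Bayes risk is $J_N-J_n$, where $J_l$ is the mutual information between $(\lambda,\xi)$ and $(V_1,\dots,V_l)$.

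For $l\ge2$, a sufficient statistic in the limit model is
$$\Big(\max_iV_i,\ \log\sum_i(\max_{i'}V_{i'}-V_i)\Big)\ =^d\ \Big(\xi-\frac Z{l\lambda},\ \log G-\log\lambda\Big),$$
with $G\sim\text{Ga}(l-1,1)$ independent of $Z$. Its conditional entropy given $(\lambda,\xi)$ is $1-\log l-u/2+h(l-1)$. Its unconditional entropy is at least $2\log u$, as is seen by conditioning on $(Z,G)$.

Each coordinate is a uniform variable on an interval of length $u$, plus an independent variable whose second moment is bounded in $u$. Comparison with the density proportional to $\exp\{-\text{dist}(x,\text{interval})\}$ bounds the entropy of that coordinate by $\log(u+2)+O(1/u)$. Hence, as $u\to\infty$,
$$J_l=2\log u+u/2-1+\log l-h(l-1)+o(1),$$
and $J_N-J_n\to r_{n,m}$. The same argument gives $J_1=\log u+u/2-1+o(1)$, so that $J_N-J_1\to\infty$. □

### 4.2 The minimax theorem

We now show that every term of (5) with $l\ge30$ is negative.

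**Lemma 4.2.** *For $n\ge30$ and all $\alpha>0$,*
$$\sigma_{n+1}(\alpha)-\sigma_n(\alpha)\le d(n-1)+\delta_n(\alpha)-\tfrac1{200}\min(\alpha,1/n).$$

**Proof.** Denote the left side by $S$. Put $k=k_n(\cdot/\alpha)$, $j=(k_{n+1}-k_n)(\cdot/\alpha)$ and $K=(n-1)/2$. Then $A=n\eta(\alpha)-\eta(n\alpha)$, so that
$$A/K\ge2\eta(\alpha),\qquad 2K-A=n\alpha\{d(\alpha)-d(n\alpha)\}\le\alpha n\log n . \tag{9}$$
The values of $2\eta$ at $0.1,\ 0.2,\ 0.3,\ 0.4$ exceed $1.624,\ 1.471,\ 1.379,\ 1.316$ respectively. Theorem 3.1(a) and Lemma 2.1(c) give
$$S-d(2K)\le\frac1{2A}-\frac1{4K}+\frac{0.9B}{(A+1)^2}. \tag{10}$$
We distinguish three cases.

**(i)** $\alpha\le1/n$. By (9), $A\ge0.88(n-1)$. Using $B\le2K-A$, the right side of (10) is at most
$$\alpha\,\frac{n\log n}{(n-1)^2}\Big(\frac1{1.76}+\frac{0.9}{0.88^2}\Big)\le0.22\,\alpha .$$
Since $\{1-g(t)\}/t$ decreases and $1-g(1)=2-\pi^2/6>0.355$, (4) gives $\delta_n(\alpha)\ge0.34\,\alpha$.

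**(ii)** $1/n\le\alpha\le0.2$. Let $y=A/K\le2$ and $z=1/K\le2/29$. Use $B\le0.3K$ and $1+3z/4\le(1+z/y)^2$ in (10) to get
$$(n+\tfrac12)\{S-d(2K)\}\le(2+\tfrac32z)\Big\{\frac1{2y}-\frac14+\frac{0.27}{(y+z)^2}\Big\}\le2.104\Big(\frac1{2y}-\frac14\Big)+\frac{0.54}{y^2}.$$
For $\alpha\le0.1$, we have $y\ge1.624$, so this is below $0.327$, while $1-g(n\alpha)>0.355$. For $0.1\le\alpha\le0.2$, we have $y\ge1.471$, so it is below $0.439$, while $1-g(n\alpha)\ge1-g(3)\ge4/9$. The claim follows from (4).

**(iii)** $\alpha\ge0.2$. By Lemma 2.1, $j$ lies below the tangent at $s=2$ to the concave function $\varphi(s/\alpha)+s/\{12\alpha n(n+1)\}$. Theorem 3.1(b) thus applies with
$$b\le\varphi(2/\alpha)+0.0019. \tag{11}$$
For $v\in[0,1]$, let $z=1/(K+v/2)\le2/29$ and $y=zA_v$. By (9) for $n$ and $n+1$, we have $y\ge2\eta(\alpha)$. Lemma 3.1(a) shows that $KS$ is at most the supremum over $v$ of
$$\Phi=b\Big\{\frac1{2y}+\frac{0.9\min(y-1,\,0.3)}{(y+z)^2}\Big\}+\frac z{2y^2}.$$
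This expression increases in $z$, because $\min(y-1,0.3)\le y/4$. So we may set $z=2/29$.

For $\alpha\le0.4$, replace the minimum by $0.3$, which makes the expression decreasing in $y$. For $\alpha\ge0.4$, use
$$\Phi\le\frac{1.4b}y-\frac{0.9b-z/2}{y^2}\le\frac{(1.4b)^2}{3.6b-2z}.$$
The resulting bounds are:

| range of $\alpha$ | $b$ at most | $y$ at least | $\Phi$ at most |
|---|---|---|---|
| $[0.2,\,0.3]$ | $0.902$ | $1.379$ | $0.462$ |
| $[0.3,\,0.4]$ | $0.854$ | $1.316$ | $0.465$ |
| $[0.4,\,\infty)$ | $0.809$ | $1$ | $0.463$ |

On the other hand, $n\alpha\ge6$, so Lemma 2.1(c) and (4) give
$$K\{d(2K)+\delta_n(\alpha)\}\ge\frac14-\frac1{48K}+\frac{17}{36}\cdot\frac K{2K+3/2}\ge0.473 .$$
The difference is at least $0.008/K$, which completes the proof. □

Our main result follows.

**Theorem 4.1.** *Consider model (1) with risk (2), and let $\Theta$ be wide, for instance $\Theta=(0,\infty)^2$.*

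**(a)** *For $n\ge30$ and $m\ge1$,*
$$\inf_{\hat q}\,\sup_\Theta R_{KL}(\alpha,\beta,\hat q)=\sup_\Theta R_{KL}(\alpha,\beta,\hat q_{\pi_0})=r_{n,m}.$$
*The risk of $\hat q_{\pi_0}$ is strictly below $r_{n,m}$ at every $(\alpha,\beta)$, and tends to $r_{n,m}$ as $\alpha\to0$.*

**(b)** *There is an absolute constant $m_0$ such that the same conclusions hold for $2\le n\le29$ and $m\ge m_0$.*

**Proof.** The lower bound is Lemma 4.1. Lemma A.1 in the Appendix shows that, for each $n\ge2$,
$$0\le-\sigma_n(\alpha)-h(n-1)\le C_n\min(\alpha,1). \tag{12}$$
Together with (5), this gives the limit as $\alpha\to0$. The strict upper bound in (a) follows from (5) and Lemma 4.2.

For (b), Lemma 2.1(c) gives $1-g(x\alpha)\ge0.355\min(\alpha,1)$ for $x\ge1$. By (5) and (12),
$$R_{KL}(\alpha,\beta,\hat q_{\pi_0})-r_{n,m}\le\{C_n-0.355\log(N/n)\}\min(\alpha,1),$$
which is negative for all $\alpha$ once $m$ is large. □

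## 5 Other priors and several samples

The margin in Lemma 4.2 leaves room for a change of prior.

**Theorem 5.1.** *Let $\pi(\alpha,\beta)=w(\alpha)/(\alpha\beta)$, with $w$ positive and twice continuously differentiable. Suppose that $\omega(a)=aw'(a)/w(a)$ satisfies $|\omega'(a)|\le C(1+a)^{-2}$. Then there is $n_0(w)$ such that, for all $n\ge n_0(w)$, all $m\ge1$ and every wide $\Theta$, the Bayes predictive density $\hat q_\pi$ is minimax if and only if $\omega(0+)=0$.*

**Proof.** Insert the factor $w(\alpha a)/w(\alpha)$ in the integral defining $M_k$, and define $\rho$ and $\sigma$ accordingly. Since $\omega$ is bounded, this factor lies between two fixed powers of $a$, and all the integrals above converge for large $n$. The proofs of Theorem 2.1(b), of Lemma 2.2(b) and (c), and of step (i) in Theorem 3.1 carry over. In (7), $A(a)$ is replaced by $A(a)+\omega(\alpha a)$. The constants below depend only on $w$.

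Suppose that $\omega(0+)=0$. On $[0,1]$, we have $k_n'\ge n\varphi'(1)-1/(12n)$. Thus, for $k=k_n(\cdot/\alpha)$ and some $c>0$,
$$-A'(a)=\alpha\int_0^\infty sk_n'(s)e^{-\alpha as}ds\ge\frac{cn\alpha}{(1+\alpha a)^2}.$$
For large $n$, the function $A(a)+\omega(\alpha a)$ is therefore nonincreasing for every $\alpha$. The same is true for the interpolants $k+vj$, so Lemma 3.1(b) still holds.

Since $E_\tau a=1$, we have $|E_\tau\omega(\alpha a)|\le C\min(\alpha,1)$. The proof of Lemma 3.1(c) now gives $\tau\ge K-C$ and
$$|\tau-A|\le B/(\tau-1)+C\min(\alpha,1)=O(1).$$
In particular, $\tau/(A+1)\to1$ uniformly as $n\to\infty$. The two constants computed in the proof of Lemma 3.2 then tend to $\frac12$ and $1$, so that lemma holds for large $n$. Moreover,
$$\frac{(\tau-A)^2}{A^2}=O\Big(\frac Qn+\frac{\min(\alpha,1)}{n^2}\Big),\qquad\frac A{\tau-1}+\frac\tau A-2=\frac1A+O(n^{-2}).$$
Consequently Theorem 3.1(a) holds with an extra term $O(\min(\alpha,1)/n^2)$, and Theorem 3.1(b) holds with an extra term $O(n^{-2})$. The latter is used only for $\alpha\ge0.2$. For large $n$, both terms are absorbed by the margin in Lemma 4.2. Minimaxity follows from (5) and Lemma 4.1.

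Suppose now that $\omega(0+)=\gamma\ne0$, and let $\nu=n-1$. As $\alpha\to0$, we have $w(\alpha a)/w(\alpha)\to a^\gamma$ and $k_n(\cdot/\alpha)\to\nu$. Hence $M(t)\to\Gamma(\nu+\gamma)t^{-\nu-\gamma}$ locally uniformly. The bounds following Definition 2.1 provide uniform integrability, so
$$\sigma_n(\alpha)\to-h(\nu)-\int_0^\gamma\{\psi(\nu+x)-\psi(\nu)\}\,dx .$$
The integral is strictly decreasing in $\nu$, since $\psi'$ is strictly decreasing. The limiting risk of $\hat q_\pi$ therefore exceeds $r_{n,m}$, which is the minimax risk by Theorem 4.1. □

**Example 5.1.** The reference prior (Sun and Ye, 1996; Berger, Bernardo and Sun, 2015) is $\sqrt{\psi'(\alpha)-1/\alpha}\,/\beta$, for which $w=\sqrt g$. The function $g(a)=1-a+a^2\psi'(1+a)$ is smooth on $[0,\infty)$, with $g'=O(a^{-2})$ and $g''=O(a^{-3})$ at infinity. Theorem 5.1 applies with $\omega(0+)=0$, so this prior is exactly minimax for large $n$. The Jeffreys prior $\sqrt{\alpha\psi'(\alpha)-1}\,/\beta$ has $w(a)=\sqrt{a\,g(a)}$ and $\omega(0+)=\frac12$. It is not minimax for large $n$.

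**Theorem 5.2.** *For $i=1,\dots,p$, suppose that $n_i\ge1$ observations from $\text{Ga}(\alpha,\beta_i)$ are available and that $m_i\ge0$ further ones are to be predicted. All variables are independent and all parameters are unknown and unrestricted. If $\nu=\sum_i(n_i-1)\ge29$, the minimax Kullback-Leibler risk is*
$$\sum_{i=1}^p\log\frac{n_i+m_i}{n_i}+h(\nu)-h\Big(\nu+\sum_im_i\Big),$$
*and the Bayes predictive density for the prior $1/(\alpha\beta_1\cdots\beta_p)$ attains it.*

**Proof.** For the lower bound, repeat the proof of Lemma 4.1 with independent $\xi_1,\dots,\xi_p$. The sufficient statistic consists of the $p$ maxima and $\log G-\log\lambda$, with $G\sim\text{Ga}(\nu,1)$. The mutual information is $(p+1)\log u+p(u/2-1)+\sum_i\log n_i-h(\nu)+o(1)$, which gives the stated value.

For the upper bound, the computation in Theorem 2.1 applies with $k=\sum_ik_{n_i}(\cdot/\alpha)\in\mathcal K_{\nu/2}$. By telescoping, it suffices to add one observation to a sample of size $l$ and to show that
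$$\sigma(k+j)-\sigma(k)\le d(\nu)+\delta_l(\alpha),\qquad j=(k_{l+1}-k_l)(\cdot/\alpha).$$
Put $n=\nu+1\ge l$. Both inequalities in (9) still hold, because $\sum_in_i\log n_i\le n\log n$. Also, $\delta_l\ge\delta_n$ by Lemma 2.1(c). Cases (i) and (ii) of Lemma 4.2 are thus unchanged. So is case (iii) when $l\ge21$, since (11) is then valid.

If $l\le20$ and $\alpha\ge0.2$, then (10) and $B\le A-K$ give
$$\sigma(k+j)-\sigma(k)-d(\nu)\le\frac1K\max_{y\ge1}\Big(\frac{1.4}y-\frac{0.9}{y^2}-\frac14\Big)<0.021,$$
whereas $\delta_l(\alpha)\ge\delta_{20}(0.2)>0.022$ by (4). □

## 6 Illustrations and final comments

- For one future observation, $r_{n,1}=\log\frac{n+1}n+\psi(n)-\log(n-1)$. Thus the minimax risk for $n=30$ is about $0.0499$. As $\alpha\to\infty$, $k_n(\cdot/\alpha)\to(n-1)/2$, and the risk of $\hat q_{\pi_0}$ tends to $\frac12\log\frac Nn+h(\frac{n-1}2)-h(\frac{N-1}2)$, here about $0.0337$.

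- By Lemma 2.1(c), $r_{n,m}=\frac32\log(N/n)\{1+O(1/n)\}$ uniformly in $m$. For fixed $m$, this is asymptotically $3m/(2n)$, against the pointwise value $m/n$ for a regular two-parameter model (Hartigan, 1998). Although the Gamma family is a regular exponential family, no procedure achieves the latter value uniformly.

- With a known shape, the supremum over $\alpha$ of the minimax risk is $\log(N/n)$. In the range of Theorem 4.1, the worst-case price of not knowing the shape is therefore exactly $h(n-1)-h(N-1)$. This is the risk formula of L'Moudden et al. (2017), evaluated at shapes $n-1$ and $m$.

- The threshold $30$ comes from the estimates of Section 3, and we do not claim that it is sharp. We have not computed $m_0$. For the finitely many pairs with $2\le n\le29$ and $m<m_0$, we have proved only that the minimax risk is at least $r_{n,m}$. Our results do not address admissibility, doubly bounded scales, or lower bounds on the shape.

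## Appendix

**Lemma A.1.** *For each $n\ge2$, there is a constant $C_n$ such that (12) holds for all $\alpha>0$.*

**Proof.** Let $\nu=n-1$ and $k=k_n(\cdot/\alpha)$. Lemma 2.2 gives $h(\nu)\le-\sigma(k)\le h(\nu/2)$, so only the upper bound for $\alpha\le1$ needs proof. Below, $C$ denotes constants depending only on $n$.

The function $\nu-k_n$ decays exponentially. Let $V_0\ge0$ be infinitely divisible, without drift, with Lévy density $\{\nu-k(s)\}/s$. The law of $V_0/\alpha$ is free of $\alpha$ and has all moments. Let $V=T_{\nu-k}$ be independent of $T=T_k$, so that $T+V\sim\text{Ga}(\nu,1)$. The law of $V$ is that of $V_0$ tilted by $e^{-V_0}$, whence $0\le EV_0-EV\le EV_0^2\le C\alpha^2$.

Since $1/L_k(a)=a^\nu Ee^{-aV_0}/Ee^{-V_0}$, we have $M_k(t)=\Gamma(\nu)E(t+V_0)^{-\nu}/Ee^{-V_0}$. Therefore
$$-\sigma(k)-h(\nu)=-EV-\log Ee^{-V_0}+Ef(T),$$
where $f(t)=\log E(1+V_0/t)^{-\nu}+\nu E\log(1+V/t)$. By Jensen's inequality, the first two terms total at most $EV_0-EV\le C\alpha^2$.

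The inequalities $\log(1+x)\le x$ and $(1+x)^{-\nu}\le1-\nu x+\nu(\nu+1)x^2/2$, with $EV\le EV_0$, give $f(t)\le C\alpha^2/t^2$. Also, $f(t)\le\nu\log(1+C\alpha/t)$. Thus $f(t)\le\bar f(t/\alpha)$, where $\bar f(x)=\min\{C/x^2,\ \nu\log(1+C/x)\}$ is decreasing.

Finally, $T/\alpha$ is distributed as $W_n$, which is stochastically at least $W_2$ because $k_n\ge k_2$. Since $e^{-W_2}\sim\text{Beta}(\alpha,\frac12)$, the density of $W_2$ is at most $\alpha(1-e^{-x})^{-1/2}$. Hence
$$Ef(T)\le\alpha\int_0^\infty\bar f(x)(1-e^{-x})^{-1/2}dx\le C\alpha .\qquad\square$$
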